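# The memory needed to prevent persistence in strategic contention with limited feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ selfish players who start together, know $n$, and must each send one packet through a multiple access channel. An *age-based* protocol prescribes a transmission probability for every slot. It *prevents persistence* if following it gives a player a smaller expected latency than unilaterally transmitting in every slot. Christodoulou, Gairing, Nikoletseas, Raptopoulos and Spirakis gave such a protocol for three players, using an unbounded counter.

We ask how the best expected latency depends on the size of the counter, and find two abrupt transitions for large $n$. With no counter the optimum is $(1+o(1))e^{\sqrt n+1/2}$, and no deterministic clock with $(e-\varepsilon)n$ states improves on it asymptotically. With $O_\varepsilon(n)$ states, latency $(e/2+\varepsilon)n$ is achievable, even while deterring every deadline protocol with deadline at most $2^n$. Counters that wrap around are much weaker. They give no asymptotic improvement until the logarithm of their period reaches the sharp threshold $(27n/4)^{1/3}$. Above it, we determine the trade-off between period and latency up to lower-order terms in the exponent.

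## 1 Introduction

On a multiple access channel, a packet is delivered only if no other packet is sent in the same slot. Contention resolution protocols therefore ask users to stay quiet most of the time. A selfish user has an obvious alternative, which is to transmit in every slot until she succeeds. Such a *persistent* user blocks everybody else while she waits.

Fiat, Mansour and Nadav [6] modelled this situation as a game and gave an efficient equilibrium protocol for users who can listen to the channel. If users learn only the outcome of their own transmissions, it is natural to use an *age-based* protocol, that is, a fixed sequence of transmission probabilities. Christodoulou et al. [2] proved that no anonymous age-based protocol with finite expected latency is in equilibrium.

In [3] the same authors showed that the weaker goal of preventing persistence can be met for three players. Their protocol jams the channel for longer and longer intervals, so it needs an unbounded counter. They asked whether persistence can be prevented for $n$ players with finite memory, or with no counter.

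That existence question has a short answer: slotted ALOHA with probability $1/\sqrt n$ prevents persistence. However, its latency is about $e^{\sqrt n}$, whereas obedient users need only linear time. This leads to the question of the present paper. *How much memory does it take to prevent persistence efficiently?*

### 1.1 Our Contribution

A deterministic clock with finitely many states runs through $a\ge0$ transient states and then repeats a cycle of $b\ge1$ states. We say that the resulting protocol has *type* $(a,b)$ and uses $a+b$ states. The probabilities attached to the states are arbitrary and may depend on $n$. Type $(a,1)$ is a counter that stops at its largest value. Type $(0,b)$ is a counter that wraps around, and we call such a protocol *periodic*.

Write $L$ for the expected latency of a player when everybody follows the protocol, and let
$$F(\lambda)=\lambda+\frac{n}{\lambda^2},\qquad m_n=\min_{\lambda>0}F(\lambda)=\Big(\frac{27n}{4}\Big)^{1/3}.$$
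The minimum is attained at $\lambda=(2n)^{1/3}$. In the following theorems $\varepsilon\in(0,1)$ is fixed and $n\to\infty$. Our main result says that a clock is of no use unless its transient or its cycle is long.

**Theorem 1.** *Suppose a protocol of type $(a,b)$ prevents persistence, where $a\le(e-\varepsilon)n$ and $\ln b\le(1-\varepsilon)m_n$. Then $L\ge(1-o(1))e^{\sqrt n+1/2}$. The one-state protocol with probability $1/\sqrt n$ prevents persistence and has $L=(1+o(1))e^{\sqrt n+1/2}$.*

The condition on the cycle is sharp, including its constant.

**Theorem 2.** *Let $L^\circ(M)$ be the infimum of $L$ over periodic protocols of period at most $M$ that prevent persistence. If $(1+\varepsilon)m_n\le\ln M=o(n)$, then*
$$\ln\big(L^\circ(M)/n\big)=(1+o(1))\lambda,$$
*where $\lambda$ is the smaller positive root of $F(\lambda)=\ln M$. Moreover, for arbitrary $M=M(n)$, we have $L^\circ(M)=O(n)$ if and only if $\ln M=\Omega(n)$.*

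Thus, as $\ln M$ passes from $(1-\varepsilon)m_n$ to $(1+\varepsilon)m_n$, the optimal latency falls from about $e^{\sqrt n}$ to below $e^{(2n)^{1/3}}$. The condition on the transient is sharp up to a constant factor.

**Theorem 3.** *There are $C,c>0$, depending only on $\varepsilon$, such that for all large $n$ some protocol of type $(a,1)$ with $a\le Cn$ has both of the following properties.*

1. *$L\le(e/2+\varepsilon)n$.*
2. *A player who unilaterally uses any deadline protocol with deadline at most $2^n$ has expected latency at least $cn^2$.*

A deadline protocol behaves arbitrarily before its deadline and is persistent afterwards. Some bound on the deadline is unavoidable with finite memory (Appendix C). The constant $e/2$ is optimal for age-based protocols even without incentives (Section 2).

In summary, preventing persistence with linear latency takes $\log_2n+O(1)$ bits if the counter may stop, and $\Theta(n)$ bits if it must wrap around. We leave open the exact constant in the $\Theta(n)$ threshold for the number of states.

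### 1.2 Other Related Work

The closest work is [3], and we take from it the idea of alternating useful slots with jammed intervals. The scale $1/\sqrt n$ already appears in [6], where $k$ pending players with ternary feedback transmit with probability $\Theta(1/\sqrt k)$ in a time-independent equilibrium. The idea of following an efficient phase with a very costly one also comes from [6]. It was adapted to age-based protocols in [2], with infinite expected latency. Our schedules with geometrically decreasing estimates of the number of pending players follow these two papers.

Transmission costs are treated in [4] and multiple channels in [5]. Phan, Park and van der Schaar [8] design deviation-proof access protocols with a bounded number of automaton states, in a repeated game based on review strategies. For obedient users, the value of a global clock is studied in [1]. We know of no earlier lower bound on the memory or latency of protocols that prevent persistence.

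## 2 Model

**Game structure.** Time is divided into slots $t=1,2,\dots$. Initially all $n$ players are *pending*. In each slot, each pending player transmits or stays quiet. If exactly one transmits, she succeeds and leaves, and the slot number is her *latency*. A player observes only the outcomes of her own transmissions.

**Transmission protocols.** Unless stated otherwise, a protocol is anonymous and age-based. It is a sequence $\mathcal P=(p_t)$, and each pending player transmits in slot $t$ independently with probability $p_t$. It has type $(a,b)$ if $p_{t+b}=p_t$ for all $t>a$.

A deviating player, called Alice, may use any randomized rule based on her own history. Such a rule is a *deadline protocol* with deadline $t_0$ if it transmits in every slot $t\ge t_0$. It is *persistent* if $t_0=1$.

**Individual utility.** When all players use $\mathcal P$, let $K_t$ be the number pending after slot $t$, and let $J_t=n-K_t$. By symmetry, Alice is pending after slot $t$ with probability $u_t=\mathbb E[K_t]/n$. Hence $L=\sum_{t\ge0}u_t$.

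If Alice is persistent, nobody succeeds before she does. Put
$$x_t=(1-p_t)^{n-1},\qquad H_t=\sum_{i\le t}x_i,\qquad s_t=\prod_{i\le t}(1-x_i)\le e^{-H_t}.$$
Her expected latency is $L'=\sum_{t\ge0}s_t$. We say that $\mathcal P$ *prevents persistence* if $L<L'$, which in particular requires $L<\infty$.

**Success probabilities.** A slot in which $k$ players each transmit with probability $p$ is successful with probability $r_k(p)=kp(1-p)^{k-1}$. We use the following elementary facts freely.

- We have $r_k(p)\le(1-1/k)^{k-1}$. This bound is at most $1/2$ for $k\ge2$ and tends to $1/e$.
- For $k\ge2$ we have $r_k(p)\ge(1-p)r_{k-1}(p)$, and $r_k(p)\le r_{k-1}(p)$ if $kp\ge1$.

The first fact bounds from below the expected time spent with $k$ pending players. It gives $L\ge\frac1n\sum_{k=2}^n k(1-1/k)^{1-k}=(e/2-o(1))n$ for every protocol.

From now on, $n$ is assumed large in terms of all fixed parameters.

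## 3 Small clocks do not help

In this section we prove Theorem 1. The idea is that slots in which obedient players make progress also give a persistent player a chance to succeed. The next lemma quantifies this. Its proof is in Appendix A.

**Lemma 1.** *Let $1\le k\le n$.*

*(a) If $3/n\le\pi<1$, then for all $p\in[0,1]$,*
$$(1-\pi)^{n-k}r_k(p)\le n\pi\big[(1-p)^{n-1}+(1-\pi)^{n-1}\big].$$

*(b) If $k\ge n/2$, then $r_k(p)$ is a concave function of $x=(1-p)^{n-1}$.*

Throughout the section, $\mathcal P$ has type $(a,b)$ and $L<\infty$. Since $\Pr(K_a=n)>0$, the cycle contains a probability strictly between $0$ and $1$. Let $h\in(0,1)$ be the average of $x_t$ over the cycle. Define $p$ and $q=1-p$ by $q^{n-1}=h$.

### 3.1 Expected latency for a persistent player

Consider independent trials whose success probabilities have period $b$ and average $\rho>0$. Let $W$ be the number of trials up to and including the first success. The sum of the success probabilities of these $W$ trials has expectation $1$, and it lies between $(W-b)\rho$ and $(W+b)\rho$. Therefore
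$$1/\rho-b\le\mathbb E[W]\le1/\rho+b.\tag{1}$$
Applying this to a persistent Alice gives, for every $t$,
$$\sum_{i\ge t}s_i\le e^{-H_t}\Big(a+b+\frac1h\Big),\qquad L'\le a+b+\frac{e^{-H_a}}h.\tag{2}$$

### 3.2 Expected latency when all players use $\mathcal P$

For $3\le\lambda\le n/2$, define
$$\Phi_\lambda(t)=1-\mathbb E\big[(1-\lambda/n)^{J_t}\big].$$
This measure of progress is nondecreasing in $\lambda$, and $\Phi_\lambda(0)=0$.

**Lemma 2.** *For $t'\le t$,*
$$\Phi_\lambda(t)-\Phi_\lambda(t')\le\frac{\lambda^2}{n}\Big(H_t-H_{t'}+2(t-t')e^{-\lambda}\Big),\tag{3}$$
$$(1-e^{-\lambda})(1-u_t)\le\Phi_\lambda(t)\le\lambda(1-u_t).\tag{4}$$

*Proof.* Put $\pi=\lambda/n$. Given $K_{t-1}=k$, the expected increase of $1-(1-\pi)^{J}$ in slot $t$ is $\pi(1-\pi)^{n-k}r_k(p_t)$. Lemma 1(a) and $(1-\pi)^{n-1}\le2e^{-\lambda}$ give (3).

The function $j\mapsto1-(1-\pi)^j$ is concave and vanishes at $0$. At integers $0\le j\le n$ it therefore lies between $(1-e^{-\lambda})j/n$ and $\pi j$. This gives (4). ∎

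Taking $\lambda=4\ln n$, we obtain
$$\mathbb E[J_t]\le17(\ln n)^2\,(H_t+n^{-2})\qquad\text{for }t\le3n.\tag{5}$$

Next we compare the cycle with ALOHA at probability $p$.

**Lemma 3.** *If $a\le(e-\varepsilon)n$, then*

*(a) $\ln(1/h)=O_\varepsilon(\ln(L+nb))$;*

*(b) $L+nb\ge\big(\mathbb E[q^{J_a}]-\sqrt h\big)/(np^2h)$.*

*Proof.* Let $\rho_k$ be the average of $r_k(p_t)$ over the cycle. If $K_a\ge k$, then $K_t=k$ for some $t\ge a$. By (1), the expected number of such $t$ is then at least $1/\rho_k-b$. Hence
$$L+nb\ge\frac1n\sum_{k=1}^n\Pr(K_a\ge k)\frac{k}{\rho_k}.\tag{6}$$

(a) Let $\delta=\varepsilon/6$. Count the successes in the first $a$ slots that occur while at least $\delta n$ players are pending. Their expected number is at most $a(1/e+o(1))\le(1-2\delta)n$. If $K_a<\delta n$, there are at least $(1-\delta)n$ of them. Markov's inequality gives $\Pr(K_a\ge\delta n)\ge\delta$.

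Since $r_k(p_t)\le kx_t^{(k-1)/(n-1)}$, Jensen's inequality gives $\rho_k\le kq^{k-1}$. The term $k=\lceil\delta n\rceil$ of (6) now yields $L+nb\ge\delta q^{1-k}/n$, which proves (a).

(b) Let $k_0=\lceil n/2\rceil$. Lemma 1(b) and Jensen's inequality give $\rho_k\le r_k(p)$ for $k\ge k_0$. For every $0\le K\le n$,
$$\frac1n\sum_{k=k_0}^{K}\frac{k}{r_k(p)}\ \ge\ \frac{q^{n-K}-q^{n-k_0+1}}{np^2h}.$$
Indeed, equality holds for $K\ge k_0$, and otherwise the right side is nonpositive. Substitute $K=K_a$, take expectations, and use (6) and $q^{n-k_0+1}\le\sqrt h$. ∎

### 3.3 Fast protocols need long cycles

**Lemma 4.** *Fix $\eta\in(0,1/8]$. Suppose that $\mathcal P$ prevents persistence and $L\le\exp(n^{0.4}/2)$. Suppose also that either $a=0$, or $a\le(e-\varepsilon)n$ and $\ln b\le n^{0.4}$. Then*
$$\ln b\ge(1-4\eta)F(\lambda)\quad\text{for some }\ 0<\lambda\le(1+\eta)\ln(L/n)+O_\eta(1).$$

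*Proof.* Put $T=\exp(n^{0.4})$ and $\lambda_0=4n^{0.4}$. By Lemma 2, for $t'\le t\le T$,
$$\Phi_{\lambda_0}(t)-\Phi_{\lambda_0}(t')\le16n^{-0.2}(H_t-H_{t'}+T^{-2}),\qquad 1-u_t\le17n^{-0.2}(H_t+T^{-2}).\tag{7}$$
Let $\tau$ be the first time with $u_\tau\le\eta$, so that $\tau\le L/\eta\le T$. Let $\sigma$ be the first time with $H_\sigma\ge\ln(2/\eta)$.

By (7), $H_\tau=\Omega(n^{0.2})$, whereas $H_\sigma\le\ln(2/\eta)+1$. Thus $\sigma<\tau$, and (7) gives $\Phi_{\lambda_0}(\sigma)=o(1)$ and $u_\sigma=1-o(1)$. Put $D=\tau-\sigma$. Since $u_t$ falls by at most $1/n$ per slot, $D\ge n/2$.

*Step 1: persistence is profitable before time $\tau$.* For $t<\sigma$, the quantity $H_t$ is bounded, so $1-e^{-H_t}\ge17n^{-0.2}H_t$. Hence $u_t-s_t\ge-T^{-2}$. For $\sigma\le t<\tau$ we have $u_t-s_t\ge\eta/2$. Since $L<L'$, inequality (2) gives
$$\frac{\eta D}4\le\sum_{t<\tau}(u_t-s_t)\le\sum_{t\ge\tau}s_t\le e^{-H_\tau}\Big(a+b+\frac1h\Big).\tag{8}$$

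*Step 2: a persistent player rarely remains until time $\tau$.* Put $y=2D/n\ge1$ and $\lambda=(1+\eta)\ln y+C_0$. Choose $C_0=C_0(\eta)\ge3$ so large that
$$e^{-\lambda}\le\eta,\qquad\lambda^2ye^{-\lambda}\le\lambda^2e^{-\eta\lambda/(1+\eta)}\le\eta.$$
As $D\le L/\eta$, this $\lambda$ lies in the stated range, and $\lambda\le\lambda_0$. We have $\Phi_\lambda(\sigma)\le\Phi_{\lambda_0}(\sigma)\le\eta$, and (4) gives $\Phi_\lambda(\tau)\ge1-2\eta$. By (3),
$$H_\tau-H_\sigma\ge(1-4\eta)\,n/\lambda^2\ge n^{0.2}/32.\tag{9}$$

*Step 3: $1/h\le D+b$.* We claim that $a<\tau$ and $H_\tau-H_a\ge1$. This is clear if $a=0$.

In the other case, (8) and Lemma 3(a) give $H_\tau=O(n^{0.4})$. By (4) and (5),
$$\Phi_{\lambda_0}(\min\{a,\tau\})=O(n^{-0.2}\ln^2n)=o(1).$$
Since $\Phi_{\lambda_0}(\tau)\ge3/4$, we get $a<\tau$, and (7) proves the claim.

The claim and (9) show that $H_\tau-H_{\max\{a,\sigma\}}\ge1$. This difference is a sum over at most $D$ consecutive slots of the periodic part. Hence $(D+b)h\ge1$.

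*Step 4: conclusion.* Since $a\le3n\le6D$, inequality (8) becomes $\eta D/4\le e^{-H_\tau}(7D+2b)$. By (9), $7e^{-H_\tau}\le\eta/8$. Thus $b\ge\eta De^{H_\tau}/16$, and
$$\ln b\ge\ln\frac{\eta n}{32}+\frac{\lambda-C_0}{1+\eta}+(1-4\eta)\frac n{\lambda^2}\ge(1-4\eta)F(\lambda).\qquad∎$$

### 3.4 Proof of Theorem 1

For a constant protocol with probability $p\in(0,1)$,
$$L=\frac1n\sum_{k=1}^n\frac k{r_k(p)}=\frac{1-q^n}{np^2q^{n-1}},\qquad L'=\frac1{q^{n-1}}.$$
For $p=1/\sqrt n$ this gives $L=(1-q^n)L'<L'$. Moreover $q^n=o(1)$ and $\ln L'=\sqrt n+\frac12+o(1)$. This proves the second assertion.

Now let $\mathcal P$ satisfy the hypotheses of the first assertion. We may assume $L\le e^{2\sqrt n}$. With $\eta=\varepsilon/8$, the conclusion of Lemma 4 would contradict $\ln b\le(1-\varepsilon)m_n$. Therefore
$$L>\exp(n^{0.4}/2)\ge n^3(a+b).$$
Write $H=H_a$. From $L<L'$ and (2),
$$L\le(1+O(1/n))\,e^{-H}/h.\tag{10}$$
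In particular, $\sqrt h\le e^{-H/4}/n$.

Lemma 3(a) gives $\ln(1/q)=O(n^{-1/2})$. By Jensen's inequality and (5),
$$\mathbb E[q^{J_a}]\ge q^{\mathbb E[J_a]}\ge e^{-(H+n^{-2})/4}.$$
Lemma 3(b) now yields
$$L\ge(1-O(1/n))\frac{e^{-H/4}}{np^2h}.\tag{11}$$

Comparing (10) and (11), we find $np^2\ge(1-O(1/n))e^{3H/4}$. This implies $p\ge n^{-1/2}-O(n^{-3/2})$. It also lets us eliminate $H$ from (11):
$$L\ge(1-O(1/n))\,(np^2)^{-4/3}(1-p)^{-(n-1)}.$$
The function $(np^2)^{-4/3}(1-p)^{-(n-1)}$ is increasing for $p\ge3/(n-1)$. At $p=n^{-1/2}-O(n^{-3/2})$ it equals $(1+o(1))e^{\sqrt n+1/2}$. ∎

## 4 A periodic protocol that prevents persistence

Both of our constructions clear the last players with a *sweep from $N$*. Let $N_i=\lfloor N/2^i\rfloor$, and let $A_i$ be positive integers. For each $i\ge0$ with $N_i\ge1$, stage $i$ consists of $16(N_i+A_i)$ slots with probability $1/(2N_i)$. The stage *fails* if it starts with at most $N_i$ pending players and ends with more than $N_{i+1}$.

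The following standard estimates are proved in Appendix B. For bounds of the second kind, see also [7].

**Lemma 5.** *(a) Stage $i$ of a sweep fails with probability at most $e^{-A_i}$.*

*(b) Let $W$ be a sum of independent geometric variables on $\{1,2,\dots\}$ with parameters at least $r$, and suppose $\mathbb E[W]\le\mu$. Then $\Pr(W>(1+2\eta)\mu)\le e^{-\eta^2r\mu}$ for $0<\eta\le1/2$.*

Fix $\eta\in(0,1/10]$ and let $\lambda_1=\lambda_1(\eta)$ be a sufficiently large constant. For $\lambda_1\le\lambda\le2n^{1/3}$, put
$$G=n/\lambda^2\ge n^{1/3}/4,\qquad N=\lceil n/\lambda\rceil,\qquad x=(1-\lambda/n)^{n-1}\in[e^{-\lambda-1},2e^{-\lambda}].$$
One period of the protocol $\mathcal P(\lambda)$ has three phases:

1. $\ell=\lceil(1+4\eta)G/x\rceil$ slots with probability $\lambda/n$.
2. A sweep from $N$ with all $A_i=\lceil3G\rceil$.
3. $B=\lceil n^2e^\lambda/s_w\rceil$ slots with probability $1$, where $w$ is the total length of the first two phases.

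We have $\ell\le ne^\lambda/4$, and each stage of the sweep has at most $32N\le64\lambda G$ slots. In particular, $w\le n^2e^\lambda$.

### 4.1 Expected latency for a persistent player

In stage $i$ of the sweep, $x_t\le\exp(-2^i\lambda/5)$. Hence
$$H_w\le\ell x+64\lambda G\sum_{i\ge0}e^{-2^i\lambda/5}\le(1+6\eta)G.$$
Every $x_t$ is at most $\eta$, so $\ln(1-x_t)\ge-(1+\eta)x_t$. Therefore
$$s_w\ge e^{-(1+8\eta)G}\ge e^{-2G}.$$
The period is $b=w+B\le3n^2e^\lambda/s_w$. Consequently,
$$L'\ge s_wB\ge n^2e^\lambda,\qquad\ln b\le(1+9\eta)F(\lambda).\tag{12}$$

### 4.2 Expected latency when all players use $\mathcal P(\lambda)$

At probability $\lambda/n$, the time needed to reach at most $N$ pending players is a sum of independent geometric variables. Their parameters are at least $r_n(\lambda/n)=\lambda x$. From any initial number of players, the mean is at most
$$\frac1{\lambda x}\sum_{j=0}^{n-N-1}\frac n{n-j}\Big(1-\frac\lambda n\Big)^j\le\frac Gx\Big(\frac1{1-\eta/2}+\lambda e^{-\eta\lambda/2}\Big)\le(1+\eta)\frac Gx.$$
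Here we split the sum at $j=\eta n/2$ and used $n/(n-j)\le\lambda$ in the second part.

By Lemma 5(b), phase 1 leaves more than $N$ players with probability at most $e^{-\eta^2\lambda G}\le e^{-3G}$. Call a period *bad* if this happens or if a stage of its sweep fails. Given any past, a period is bad with probability at most
$$f=(2+\log_2n)e^{-3G}.$$

The expected number of bad periods before the first good one is at most $2f$, and each adds at most $b$ to $\sum_tK_t/n$. The first good period serves everybody and adds at most $\ell+\frac1n\sum_i32NN_i\le\ell+n$. Since $2fb\le6n^2(2+\log_2n)e^{\lambda-G}\le e^\lambda$, we get
$$L\le\ell+n+2fb\le ne^\lambda.\tag{13}$$
By (12) and (13), $\mathcal P(\lambda)$ prevents persistence.

### 4.3 Proof of Theorem 2

For $m\ge m_n$, let $\lambda(m)$ be the smaller positive root of $F(\lambda)=m$. Then $\sqrt{n/m}\le\lambda(m)\le(2n)^{1/3}$. On the decreasing branch of $F$, the derivative
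$$\frac{d\ln F}{d\ln\lambda}=\frac{\lambda^3-2n}{\lambda^3+n}$$
is bounded away from $0$ wherever $F\ge(1+\varepsilon/2)m_n$. So, for $m\ge(1+\varepsilon)m_n$ and small $\eta$, changing $m$ by a factor $1+O(\eta)$ changes $\lambda(m)$ by a factor $1+O_\varepsilon(\eta)$.

Let $m=\ln M$ satisfy $(1+\varepsilon)m_n\le m=o(n)$. Then $\lambda(m)\to\infty$. For small fixed $\eta$, inequalities (12) and (13) give
$$\ln(L^\circ(M)/n)\le\lambda\big(m/(1+9\eta)\big).$$
In particular, only protocols with $L\le\exp(n^{0.4}/2)$ matter for the infimum. For these, Lemma 4 gives
$$(1+\eta)\ln(L/n)+O_\eta(1)\ge\lambda\big(m/(1-4\eta)\big).$$
Letting $n\to\infty$ and then $\eta\to0$ proves the first assertion.

If $\ln M=\Omega(n)$, then $\mathcal P(\lambda)$ with a sufficiently large constant $\lambda$ has period at most $M$ and linear latency. Conversely, if $L=O(n)$, then Lemma 4 holds with $\lambda=O(1)$, so $\ln b=\Omega(n)$. ∎

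## 5 A protocol with $O(n)$ states that deters deadline protocols

We now prove Theorem 3. The protocol ends by transmitting forever with a constant probability close to $1$. If many players reach this phase, it costs a persistent player about $n$ times as much as an obedient one. We tune the protocol so that this rare event adds little to $L$. We then show that Alice can reduce its weight by at most a constant factor.

Fix $\eta\in(0,1/10]$, and put $\delta=\eta/200$, $\theta=1-50\delta$ and $N=\lfloor\delta n\rfloor$. Let $Z=Z(\eta)$ be a sufficiently large integer and let $z=e^Z$. Implied constants may depend on $\eta$. The protocol $\mathcal Q(\ell)$ has four phases:

1. For each $i\ge0$ with $n_i=(1-\eta)^in\ge\sqrt n$, a stage of $\lceil(1+3\eta)e\eta n_i\rceil$ slots with probability $(1+\eta)/n_i$.
2. $\ell$ slots with probability $1/N$.
3. A sweep from $N$ with $A_i=(Z+1)N_i$.
4. Probability $1-1/z$ forever.

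It has type $(a,1)$, where $a$ is the length of the first three phases. Phase 1 has at most $4n$ slots, and phase 3 has at most $32(Z+2)\delta n$. All probabilities are at least $(1+\eta)/n$, and $\theta(1+\eta)>1$. Since $z$ is large,
$$kp_t(1-1/z)\ge1\qquad\text{for all }t\text{ and all }k\ge\theta n.\tag{14}$$

### 5.1 Feasibility

We first choose $\ell$. Define
$$R(\ell)=\mathbb E\big[z^{K_a-1}\mathbf 1\{K_a\ge\theta n\}\big].$$
Let $Q(\ell)$ be the probability that more than $N$ players remain after phase 2.

**Lemma 6.** *There is $\ell=O(n)$ such that $\eta n^2/2\le R(\ell)\le\eta n^2$ and $Q(\ell)\le z^{-\theta n}$.*

*Proof.* Let $r=r_n(1/N)\le1/2$, which tends to a positive constant. In phase 2, each slot succeeds with probability at least $r$ while more than $N$ players remain. Therefore
$$Q(\ell)\le\Pr(\mathrm{Bin}(\ell,r)\le n)\le\delta^{-n}(1-r+\delta r)^\ell\le\delta^{-n}(1-r)^{(1-2\delta)\ell}.\tag{15}$$
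The last step uses $1-r+\delta r\le(1-r)e^{2\delta r}$ and $e^r\le1/(1-r)$.

The event that nobody succeeds in the first $a$ slots gives
$$R(\ell)\ge z^{n-1}\,2^{-(4+32(Z+2)\delta)n}(1-r)^\ell\ge z^{(1-30\delta)n-1}(1-r)^\ell.\tag{16}$$
In particular, $R(0)>\eta n^2$.

Let $\ell$ be the least integer with $R(\ell)\le\eta n^2$. Since $R\le z^nQ$, inequality (15) shows that $\ell=O(n)$. An inserted slot changes nothing with probability at least $1/2$ whenever two or more players are pending. Hence $R(\ell)\ge R(\ell-1)/2\ge\eta n^2/2$.

Finally, (16) gives $(1-r)^\ell\le z^{-(1-40\delta)n}$. By (15), $Q(\ell)\le\delta^{-n}z^{-(1-42\delta)n}\le z^{-\theta n}$, since $Z$ is large. ∎

Fix this $\ell$, and write $\mathcal Q=\mathcal Q(\ell)$ and $R=R(\ell)$. Then $a\le Cn$ for some $C=C(\eta)$.

### 5.2 Expected latency when all players use $\mathcal Q$

Consider stage $i$ of phase 1, with $k$ pending players and $n_{i+1}<k\le n_i$. Here $kp_t\in[1-\eta^2,1+\eta]$, so
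$$r_k(p_t)=(1+o(1))\,kp_te^{-kp_t}\ge(1-\eta)/e.$$
The length of the stage times $(1-\eta)/e$ is at least $(1+\eta)\eta n_i$. By Chernoff's bound, with probability $1-e^{-\Omega(\sqrt n)}$ every stage $i$ ends with at most $n_{i+1}$ pending players. In that case fewer than $\sqrt n$ players enter phase 2. Hence
$$\sum_{t<a}u_t\le\frac1n\sum_in_i\big((1+3\eta)e\eta n_i+1\big)+O(\sqrt n)\le\frac{(1+3\eta)e}{2-\eta}\,n+O(\sqrt n).$$

If $K$ players enter phase 4, its contribution to $L$ is
$$\frac1n\sum_{k=1}^K\frac k{r_k(1-1/z)}\le\frac{4z^{K-1}}n.$$
Suppose at most $N$ players enter the sweep. If no stage fails, then $K_a=0$. If stage $i$ is the first to fail, then $K_a\le N_i$. By Lemma 5(a), the conditional expectation of $z^{K_a}$ is at most $1+\sum_ie^{-N_i}\le2$.

If more than $N$ players enter the sweep, we distinguish whether $K_a\ge\theta n$ or not. Altogether,
$$\mathbb E[z^{K_a-1}]\le2+R+z^{\theta n}Q(\ell)\le\eta n^2+3.$$
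It follows that
$$L\le\Big(\frac{(1+3\eta)e}{2-\eta}+4\eta+o(1)\Big)n.$$
For small enough $\eta$ this is at most $(e/2+\varepsilon)n$, which proves the first property in Theorem 3.

### 5.3 Expected latency for a deadline player

For $t\le a$, let $V_t(k)$ be the expectation of $z^{K_a-1}\mathbf 1\{K_a\ge\theta n\}$ when $k$ obedient players are pending after slot $t$. Thus $V_0(n)=R$, and $V_t(k)=0$ for $k<\theta n$. Writing $r_k=r_k(p_t)$, we have
$$V_{t-1}(k)=(1-r_k)V_t(k)+r_kV_t(k-1).\tag{17}$$

We claim that
$$V_t(k)\ge zV_t(k-1).\tag{18}$$
This is clear if $t=a$ or $k<\theta n$. For $k\ge\theta n$, inequality (14) gives $r_k\le r_{k-1}$. By backward induction, which also gives $V_t(k-1)\ge V_t(k-2)$,
$$V_{t-1}(k)\ge z\big[(1-r_k)V_t(k-1)+r_kV_t(k-2)\big]\ge zV_{t-1}(k-1).$$

Now let Alice use an arbitrary rule. Put $Y_t=V_t(k)$ if she is one of exactly $k$ players pending after slot $t$. Put $Y_t=0$ if she has left.

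**Lemma 7.** *Whatever rule Alice uses, $\mathbb E[Y_a]\ge e^{-3C}R$.*

*Proof.* We show that, given the past and Alice's action in slot $t$, the expectation of $Y_t$ is at least $(1-2/n)Y_{t-1}$. We may assume that she is one of $k\ge\theta n$ pending players.

*Alice transmits.* The expectation is $(1-(1-p_t)^{k-1})V_t(k)$. By (14), this is at least $(1-r_k(1-1/z))V_t(k)$. By (17) and (18), the latter is at least $V_{t-1}(k)$.

*Alice stays quiet.* Since $r_{k-1}\ge r_k$, the expectation is
$$(1-r_{k-1})V_t(k)+r_{k-1}V_t(k-1)\ge\frac{1-r_{k-1}}{1-r_k}\,V_{t-1}(k).$$
We have $r_k\le1/2$ and
$$r_{k-1}-r_k\le p_tr_{k-1}\le(k-1)p_t^2e^{-(k-2)p_t}\le\frac{4(k-1)}{e^2(k-2)^2}\le\frac1n.$$
So the fraction is at least $1-2/n$.

Therefore $\mathbb E[Y_a]\ge(1-2/n)^aR\ge e^{-3C}R$. ∎

Suppose that Alice's deadline is at most $2^n$ and that she enters phase 4 as one of $k\ge\theta n$ players. While these players remain, a slot is successful with probability at most $nz^{-(k-2)}\le2^{-n-1}$, whatever she does. With probability at least $1/2$, nobody succeeds in the first $2^n$ slots of phase 4.

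By then Alice is persistent, and she needs $z^{k-1}=Y_a$ further slots in expectation. Her expected latency is therefore at least
$$\tfrac12\,\mathbb E[Y_a]\ge\tfrac14\,e^{-3C}\eta\,n^2.$$
This completes the proof of Theorem 3. ∎

## A Proof of Lemma 1

(a) If $p\le\pi$, then $(1-\pi)^{n-k}r_k(p)\le n\pi(1-p)^{n-1}$. For $p>\pi$ it suffices to show that $r_k(p)\le n\pi(1-\pi)^{k-1}$. There are two cases.

- If $k\pi\ge1$, then $r_k(p)\le r_k(\pi)$, because $r_k$ is decreasing on $[1/k,1]$.
- If $k\pi<1$, then $(1-\pi)^{k-1}\ge1/e$, so $n\pi(1-\pi)^{k-1}\ge3/e>1$.

(b) We have $r_k(p)=k(x^\alpha-x^\beta)$, where $\alpha=\frac{k-1}{n-1}$ and $\beta=\frac k{n-1}$. The second derivative in $x$ is
$$kx^{\alpha-2}\big[\beta(1-\beta)x^{\beta-\alpha}-\alpha(1-\alpha)\big].$$
For $n/2\le k<n$ we have $\alpha+\beta\ge1$, so $0\le\beta(1-\beta)\le\alpha(1-\alpha)$. For $k=n$ we have $\alpha=1<\beta$. In both cases the bracket is nonpositive on $(0,1]$. ∎

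## B Proof of Lemma 5

(a) For $N_{i+1}<k\le N_i$ and $p=1/(2N_i)$, we have $kp\ge1/4$ and $(1-p)^{k-1}\ge1/2$. So $r_k(p)\ge1/8$. With $\ell_i=16(N_i+A_i)$, the failure probability is at most
$$\Pr(\mathrm{Bin}(\ell_i,1/8)\le N_i)\le2^{N_i}(15/16)^{\ell_i}\le e^{-A_i}.$$

(b) Put $\xi=\eta r$. A geometric variable $X$ with parameter $r'\ge r$ satisfies
$$\mathbb E[e^{\xi X}]=\frac{r'}{e^{-\xi}-1+r'}\le\frac1{1-\xi/r'}\le e^{(1+\eta)\xi/r'}.$$
Hence $\mathbb E[e^{\xi W}]\le e^{(1+\eta)\xi\mu}$, and Markov's inequality gives the claim. ∎

## C Finite memory cannot deter all deadline protocols

The protocol of [3] beats every deadline protocol. We show that this requires unbounded memory, by adapting the argument of [2, Theorem 5].

**Proposition 1.** *For every $n\ge2$ and every protocol $\mathcal P$ of type $(a,b)$ with $L<\infty$, some deadline protocol gives Alice expected latency smaller than $L$.*

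*Proof.* From any state, a persistent Alice needs at most $a+b+1/h$ further slots in expectation. Consequently, any finite expected latency of a deviation is approximated by making that deviation persistent after a distant deadline. It thus suffices to find any profitable deviation. We give a personal history, of positive probability under $\mathcal P$, after which Alice is pending and can strictly improve.

*The cycle contains no probability $1$.* Consider the history in which Alice transmits, up to time $t$, only in the slots with probability $1$. She is pending with positive probability, and she is quiet after slot $a$. Given that she is pending, the probability that all others have left tends to $1$ as $t\to\infty$. The expected further cost of persistence then tends to $1$. Following $\mathcal P$ costs at least $2-\max_{i>a}p_i>1$.

*The cycle contains probability $1$.* Consider the history in which Alice is quiet in the first $n-2$ slots with $0<p_t<1$, and otherwise transmits whenever $p_t>0$. Stop just before a later slot with probability $1$. Given that Alice is pending, at least one other player is pending too, and with positive probability exactly one is.

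Let Alice stay quiet in this slot and then return to $\mathcal P$. If two or more others are pending, nothing changes. If exactly one is pending, he leaves. Alice then succeeds at her next attempt, which would otherwise have collided with positive probability. ∎
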